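# A Sharp Barrier Threshold for Online Regulation by Safe Gradient Flows Without Constant Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the safe gradient flow controller of Chen, Cothren, Cortés, and Dall'Anese, which drives an exponentially stable plant to the solution of an optimization problem with input and state constraints. Its known stability guarantee requires linearly independent active constraints, strict complementarity, and a constant-rank condition. We find the threshold on the barrier parameter $\beta$ above which these requirements can be removed. Suppose that the Mangasarian–Fromovitz condition holds at the optimizer and that, for every multiplier, the Hessian of the Lagrangian has its spectrum in $[\mu,L]$, with $0<\mu<L$. If $\beta>\beta^*:=(\sqrt L-\sqrt\mu)^2/4$, the optimizer is locally exponentially stable for all small gains, and we determine the exact worst-case low-gain rate. If $\beta<\beta^*$, we construct a stable linear plant and a strongly convex, strictly feasible problem whose optimizer is unstable at **every** positive gain, although the flow converges when the plant is replaced by its steady-state map. The case $\beta=\beta^*$ is left open.

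## I. Introduction

This paper asks how much regularity is needed to regulate a plant to a constrained optimum with a safe gradient flow. Feedback optimization commonly relies on time-scale separation: a convergent optimization flow, run slowly enough, should still converge in closed loop with a stable plant [3]. Chen, Cothren, Cortés, and Dall'Anese [1] confirm this locally for the safe gradient flow of [2], with nonlinear state constraints and any barrier parameter $\beta>0$. They assume the linear independence constraint qualification (LICQ), strict complementarity, and constant rank for the controller's quadratic program (QP).

None of these three conditions follows from strong convexity and strict feasibility. We show that, without them, time-scale separation can fail, and that an explicit threshold on $\beta$ decides whether it can.

*Literature review.* The flow is applied to power systems in [4], again under constant rank. The recent design in [5] uses a plant model to enforce state constraints during transients. Its stability results concern optimizers in the interior of the state constraint set.

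Together with the Mangasarian–Fromovitz constraint qualification (MFCQ), constant rank makes the QP solution locally Lipschitz [6]. Without constant rank this property can fail [7], although pointwise Lipschitz and Hölder bounds survive [8]. For polyhedral constraints and a $\mu$-strongly monotone, $L$-Lipschitz operator, [9] shows that the flow is contracting when $\beta>L^2/(4\mu)$. That condition is sufficient only and does not cover curved constraints.

Failures of time-scale separation are given in [10] for subgradient and accelerated gradient flows. In our example the data are quadratic, and the vector field is time-invariant, continuous, and linearly bounded at the equilibrium.

*Contributions.* We assume MFCQ and bounds $0<\mu<L$ on the Lagrangian Hessians at the optimizer, and obtain two matching results.

*(a)* For $\beta>\beta^*$, we prove low-gain local exponential stability without LICQ, strict complementarity, or constant rank, at a rate that cannot be improved. For strongly convex, strictly feasible problems, the result covers every admissible initial input, provided the plant starts near the corresponding steady state.

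*(b)* For each $\beta<\beta^*$, we construct a strongly convex, strictly feasible instance that is unstable for every gain $\eta>0$. At small gains it has solutions with a permanent error of order $\eta$. We show that this is the largest possible order for such problems.

Several ingredients are borrowed. The composite Lyapunov argument follows [1], [10], and the penalty function follows [2]. Lemma IV.1 is related to the Shisha–Mond inequality [11], where $(\sqrt L-\sqrt\mu)^2$ also appears, and to the disk geometry of projections [12]. The counterexample combines a relay-driven oscillator [13] with the familiar fact that switching between stable modes can destabilize a system [14]. Here the switching is generated by the closed loop itself, at arbitrarily small gain.

## II. Preliminaries and Problem Formulation

*Notation.* We write $J_h$ for the Jacobian of $h$, $\Pi_K$ for the Euclidean projection onto $K$, and $D^+$ for the upper right Dini derivative. Vector inequalities are entrywise. The letter $C$ denotes positive constants that may change between occurrences and never depend on the gain $\eta$.

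*Plant model.* The plant is
$$\dot x=f(x,u), \tag{1}$$
with $f$ locally Lipschitz and with a $C^1$ steady-state map $h$, so that $f(h(u),u)=0$. The constant disturbance of [1] is fixed and omitted from the notation. Inputs must remain in the compact set $\mathcal U_c=\{u:\gamma(u)\le0\}$. Put
$$\tilde x=x-h(u),\qquad \mathcal T(r)=\{(x,u):u\in\mathcal U_c,\ \|\tilde x\|\le r\}.$$

**Assumption 1** (*Stable plant*). There are a $C^1$ function $W$ and constants $\bar r,d_1,\dots,d_4>0$ such that, on $\mathcal T(\bar r)$,
$$d_1\|\tilde x\|^2\le W\le d_2\|\tilde x\|^2,\qquad \frac{\partial W}{\partial x}f\le-d_3\|\tilde x\|^2,\qquad \Big\|\frac{\partial W}{\partial u}\Big\|\le d_4\|\tilde x\|.$$

This is the Lyapunov form of exponential stability used in [1]. It holds for every linear plant with a Hurwitz state matrix.

*Target control problem.* The desired input solves
$$\min_u\ \Phi(u):=\phi(u)+\psi(h(u))\quad\text{s.t.}\quad g(u):=\big(\ell(h(u)),\gamma(u)\big)\le0. \tag{2}$$
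All functions are $C^1$, and $\nabla\psi$ and $J_\ell$ are locally Lipschitz. Let $\mathcal L(u,\lambda)=\Phi(u)+\lambda^\top g(u)$. Throughout, $0<\mu<L$.

**Assumption 2** (*Curvature bounds*). The point $u^*$ is a Karush–Kuhn–Tucker (KKT) point of (2), with multiplier set $\Lambda$. MFCQ holds: some $d$ satisfies $\nabla g_i(u^*)^\top d<0$ for all active $i$. The functions $\Phi$ and $g$ are $C^2$ near $u^*$, and
$$\mu I\preceq\nabla_u^2\mathcal L(u^*,\lambda)\preceq LI\qquad\text{for all }\lambda\in\Lambda.$$

Assumption 4 of [1] implies Assumption 2 for some $\mu$ and $L$. Our nonlocal statements also use the following.

**Assumption 3** (*Convexity*). The function $\Phi$ is $m$-strongly convex for some $m>0$, each $g_i$ is convex, and $g(\bar u)<0$ for some $\bar u$.

The controller of [1], with gain $\eta>0$ and barrier parameter $\beta>0$, is
$$\dot u=\eta F_\beta(x,u),\qquad F_\beta(x,u)=\arg\min_\theta\Big\{\tfrac12\|\theta+q\|^2:\ A\theta+\beta b\le0\Big\}, \tag{3}$$
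where
$$q=\nabla\phi(u)+J_h(u)^\top\nabla\psi(x),\qquad A=\begin{bmatrix}J_\ell(x)J_h(u)\\ J_\gamma(u)\end{bmatrix},\qquad b=\begin{bmatrix}\ell(x)\\ \gamma(u)\end{bmatrix}.$$

The map $F_\beta$ is continuous on the open set where the QP is strictly feasible (see Section IV). A *solution* means a maximal $C^1$ solution of (1), (3) in that set. Uniqueness is not assumed. Since $\frac{d}{dt}\gamma(u)\le-\eta\beta\gamma(u)$, every solution with $u(0)\in\mathcal U_c$ keeps its input in $\mathcal U_c$. We write
$$x^*=h(u^*),\qquad \tilde u=u-u^*,\qquad \tilde z=(x-x^*,\tilde u).$$

*Problem (Regulation without regularity):* Given $\mu$ and $L$, find the values of $\beta$ for which a small gain stabilizes $(x^*,u^*)$ in every instance satisfying Assumptions 1–2, and find the best rate that can be guaranteed.

## III. Stability Threshold and Counterexample

Set $\Delta=L-\mu$ and $k=(L+\mu)/2-\beta$. The answer is expressed through
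$$\rho:=\beta-\max_{0\le\tau\le1}\Big(\frac\Delta2\tau-k\tau^2\Big)=\begin{cases}\beta-\dfrac{(L-\mu)^2}{8(L+\mu-2\beta)},&\beta<\dfrac{L+3\mu}{4},\\[2mm] \mu,&\beta\ge\dfrac{L+3\mu}{4}.\end{cases} \tag{4}$$
In the first case,
$$\rho=\frac{(\beta-\beta^*)(\beta^+-\beta)}{k},\qquad \beta^*=\frac{(\sqrt L-\sqrt\mu)^2}{4},\qquad \beta^+=\frac{(\sqrt L+\sqrt\mu)^2}{4}.$$
Since $\beta^*<(L+3\mu)/4<\beta^+$, the number $\rho$ has the sign of $\beta-\beta^*$. All proofs are collected in Section IV.

### A. Stability above the threshold

**Theorem III.1** (*Exponential stability*). Let Assumptions 1–2 hold, let $\beta>\beta^*$, and fix $\rho'\in(0,\rho)$. There are $\eta_0,r_0,C>0$ such that, for all $\eta\in(0,\eta_0]$, every solution with $u(0)\in\mathcal U_c$ and $\|\tilde z(0)\|\le r_0$ exists for all $t\ge0$ and satisfies
$$\|\tilde z(t)\|\le Ce^{-\eta\rho't}\|\tilde z(0)\|. \tag{5}$$
If Assumption 3 also holds, the constants can be chosen so that the conclusion holds for every solution starting in $\mathcal T(r_0)$.

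The threshold does not depend on the plant, and $\beta\ge L/4$ always exceeds it. The bound $\eta_0$ depends on the instance. Unlike [1], we do not give a formula for it.

For convex problems, two weaker properties hold on both sides of the threshold.

**Proposition III.2** (*Guarantees for every $\beta$*). Let Assumptions 1–3 hold, let $\beta>0$, and put $\nu=\min\{2m,\beta\}$. There are $\eta_0,r_0,C>0$ such that:

(i) every solution of the reduced flow $\dot u=F_\beta(h(u),u)$ starting in $\mathcal U_c$ satisfies $\|\tilde u(t)\|^2\le Ce^{-\nu t}\|\tilde u(0)\|$;

(ii) for $\eta\in(0,\eta_0]$, every closed-loop solution starting in $\mathcal T(r_0)$ exists for all $t\ge0$ and satisfies $\limsup_{t\to\infty}\|\tilde z(t)\|\le C\eta$.

### B. Instability below the threshold

Call an instance *convex quadratic* if it satisfies Assumptions 1–3, the plant is linear and Hurwitz, $\mathcal U_c$ is a polytope, $\phi$ is a strongly convex quadratic, and $\psi$ and the $\ell_i$ are convex quadratics.

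**Theorem III.3** (*No gain stabilizes*). Let $0<\beta<\beta^*$. There is a convex quadratic instance with the given bounds $\mu,L$, and with seven states, four inputs, and two state constraints, that has the following properties.

(i) For every $\eta>0$, the equilibrium $(x^*,u^*)$ is Lyapunov unstable. Each of its neighborhoods contains an initial condition, with $u(0)\in\mathcal U_c$, from which no solution converges to it.

(ii) There are $\eta_0,c>0$ such that, for $\eta\in(0,\eta_0]$, these initial conditions can be chosen so that all their solutions exist for $t\ge0$ and satisfy
$$\liminf_{t\to\infty}\|u(t)-u^*\|\ge c\eta.$$

By Proposition III.2, the reduced flow of this instance converges exponentially, and the order $\eta$ in (ii) is exact.

We now describe the main part of the construction, which is defined whenever $\beta<(L+3\mu)/4$. In this range $k>\Delta/4$, so we can define $\alpha\in(0,\pi/2)$ by $\cos\alpha=\Delta/(4k)$. Then $\rho=\beta-k\cos^2\alpha$. For $\sigma\in[-1,1]$, let
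$$Q_\sigma=\frac\Delta2\begin{bmatrix}1-\cos\alpha&-\sigma\sin\alpha\\-\sigma\sin\alpha&1+\cos\alpha\end{bmatrix},\qquad H_\sigma=\mu I+Q_\sigma,$$
and note that $0\preceq Q_\sigma\preceq\Delta I$.

The input is $u=(v,u_3)\in\mathbb R^2\times\mathbb R$, and the state is $(\hat v,\hat u_3,\chi)\in\mathbb R^2\times\mathbb R\times\mathbb C$. For a large parameter $\omega$, the plant is
$$\dot{\hat v}=\omega(v-\hat v),\qquad \dot{\hat u}_3=\omega(u_3-\hat u_3),\qquad \dot\chi=(-1+i\omega)(\chi+v_2). \tag{6}$$
It is Hurwitz, with $h(u)=(v,u_3,-v_2)$. The signal $y:=\operatorname{Re}\chi+\hat v_2$ therefore vanishes at every steady state. Take $\psi=0$ and
$$\begin{aligned}\phi(u)&=\tfrac\mu2\|u\|^2+\omega u_3,\\ \ell_\pm(x)&=\tfrac12\hat v^\top Q_{\pm1}\hat v\pm y-\omega\hat u_3,\\ \gamma_\pm(u)&=\pm v_2\cos\alpha-v_1\sin\alpha.\end{aligned} \tag{7}$$
The inequalities $\gamma_\pm\le0$ say that $v$ lies in the cone $K$ generated by $n_{\pm1}=(\cos\alpha,\pm\sin\alpha)$. For compactness, add the constraints $\pm u_j-U\le0$, with $U\ge2$ a large constant.

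Every feasible input has $u_3\ge0$, so $u^*=0$. For $\omega>\Delta$, the input $(1,0,1)$ is strictly feasible. At $u^*$, the multipliers of $\ell_\pm$ are the pairs $\lambda_\pm\ge0$ with sum one, and all other multipliers vanish. The Lagrangian Hessian is $\operatorname{diag}(H_\sigma,\mu)$ with $\sigma=\lambda_+-\lambda_-$. Hence the instance is convex quadratic.

The instability comes from a mismatch of scales. At steady state the two constraints differ by $O(\|v\|^2)$, whereas motion of the input produces a transient $y$ of size $\eta\|v\|$. For any fixed $\eta$, the transient dominates sufficiently near the optimizer and decides which constraint the QP enforces. The resulting motion sustains the oscillation of $y$.

The same construction attains the rate (4).

**Proposition III.4** (*Optimality of the rate*). Let $\beta>\beta^*$ and $\rho'>\rho$. There is a convex quadratic instance with the bounds $\mu,L$ such that, for every sufficiently small $\eta$, solutions with $u(0)\in\mathcal U_c$ and $\sup_{t\geq 0} e^{\eta\rho't}\|\tilde z(t)\|=\infty$ start arbitrarily near $(x^*,u^*)$.

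Finally, perturbing the problem into a regular one need not restore convergence.

**Corollary III.5** (*Nearby regular problems*). In the instance of Theorem III.3, subtract $\varepsilon>0$ from $\ell_-$, $\gamma_+$, and $\gamma_-$. The optimizer is unchanged, and it now satisfies LICQ and strict complementarity. For each $\eta\in(0,\eta_0]$ and all sufficiently small $\varepsilon$, depending on $\eta$, there is a solution with $u(0)\in\mathcal U_c$ and $\|\tilde z(0)\|\le C\eta$ that does not converge to $(x^*,u^*)$. The constant $C$ is independent of $\varepsilon$.

Thus, on this family of regular problems, the gain bound and the region of attraction in a theorem like that of [1] cannot both be chosen uniformly.

## IV. Proofs

We write $\theta=F_\beta(x,u)$ and let $\lambda$ be any multiplier of the QP, so that
$$\theta+q+A^\top\lambda=0,\qquad \lambda\ge0,\qquad A\theta+\beta b\le0,\qquad \lambda^\top(A\theta+\beta b)=0. \tag{8}$$
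On bounded sets,
$$\|q-\nabla\Phi(u)\|+\|A-J_g(u)\|+\|b-g(u)\|\le C\|\tilde x\|. \tag{9}$$
Suppose that some $\bar\theta$ satisfies every QP constraint with slack at least $\varepsilon>0$. Since $\theta$ minimizes the Lagrangian of the QP,
$$\tfrac12\|\theta+q\|^2+\varepsilon\|\lambda\|_1\le\tfrac12\|\bar\theta+q\|^2. \tag{10}$$
Hence $(\theta,\lambda)$ is locally bounded wherever the QP is strictly feasible. Conditions (8) pass to limits and determine $\theta$ uniquely, so $\theta$ is continuous in $(q,A,b)$ there.

### (a) A local estimate

**Lemma IV.1** (*Projection inequality*). Let $\mu I\preceq H\preceq LI$ and $a=(\beta I-H)d+e$. If $\|p\|^2\le p^\top a$, then $\|p\|\le\|a\|$ and
$$(p-\beta d)^\top d\le-\rho\|d\|^2+\|e\|\|d\|.$$

*Proof.* The hypothesis says that $\|p-a/2\|\le\|a\|/2$. This gives $\|p\|\le\|a\|$ and
$$2p^\top d\le a^\top d+\|a\|\|d\|.$$
The vector $e$ contributes at most $2\|e\|\|d\|$ to the right side. It therefore suffices to bound that side when $e=0$ and $\|d\|=1$.

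Choose a unit vector $\hat a$ with $a^\top\hat a=\|a\|$, and put $\tau=\|d+\hat a\|/2\in[0,1]$. We have $d^\top(d+\hat a)=2\tau^2$ and $\|a+kd\|\le\Delta/2$. Thus
$$a^\top(d+\hat a)\le\Delta\tau-2k\tau^2\le2(\beta-\rho).\qquad\blacksquare$$

**Lemma IV.2** (*Controller near the optimizer*). Let Assumption 2 hold and let $\beta,\varepsilon>0$. In a neighborhood of $(x^*,u^*)$, the QP is strictly feasible and
$$\|\theta\|\le C(\|\tilde u\|+\|\tilde x\|),\qquad \theta^\top\tilde u\le-(\rho-\varepsilon)\|\tilde u\|^2+C\|\tilde x\|\|\tilde u\|. \tag{11}$$

*Proof.* A small multiple of the MFCQ direction is strictly feasible at $(x^*,u^*)$, and hence nearby. At $(x^*,u^*)$ the QP has solution $0$ and multiplier set $\Lambda$. By (8) and (10), $\theta\to0$ and $\operatorname{dist}(\lambda,\Lambda)\to0$ as $(x,u)\to(x^*,u^*)$, uniformly in the choice of $\lambda$. Constraints that are inactive at $u^*$ are therefore inactive in the QP nearby. We discard them, so that $g(u^*)=0$.

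Let $\lambda^*\in\Lambda$ be nearest to $\lambda$. Put $H=\nabla_u^2\mathcal L(u^*,\lambda^*)$, $A_*=J_g(u^*)$, and $p=\theta+\beta\tilde u$. Using (9), Taylor's formula, and $\theta\to0$, we rewrite (8) as
$$\begin{gathered}p+A_*^\top\lambda=a:=-\nabla\Phi(u^*)+(\beta I-H)\tilde u+e_1,\\ A_*p\le e_2,\qquad \lambda\ge0,\qquad \lambda^\top(A_*p-e_2)=0,\end{gathered}$$
where $\|e_1\|+\|e_2\|\le C\|\tilde x\|+o(\|\tilde u\|)$. Thus $p=P(a,e_2)$, where $P(a,e)$ is the projection of $a$ onto $\{p:A_*p\le e\}$.

The map $P$ is globally Lipschitz, a known property of polyhedral projections (cf. [15]). Indeed, MFCQ makes each of these polyhedra strictly feasible, so $P$ is continuous everywhere. By Carathéodory's theorem, $P(a,e)$ is the projection onto $\{p:(A_*)_Ip=e_I\}$ for some set $I$ of independent rows. So $P$ is a continuous selection of finitely many linear maps, which makes it Lipschitz.

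Consequently $p_0=P(a,0)$ satisfies $\|p-p_0\|\le C\|e_2\|$. As $p_0$ is a projection onto a cone, $\|p_0\|^2=p_0^\top a$. Moreover, $p_0^\top\nabla\Phi(u^*)=-\lambda^{*\top}A_*p_0\ge0$. Therefore
$$\|p_0\|^2\le p_0^\top\big((\beta I-H)\tilde u+e_1\big).$$
Apply Lemma IV.1 with $d=\tilde u$ and use $\theta=p_0-\beta\tilde u+O(\|e_2\|)$ to obtain (11). $\blacksquare$

### (b) Proof of Proposition III.2

By convexity and (9), the vector $\bar\theta=\beta(\bar u-u)$ satisfies
$$A\bar\theta+\beta b\le\beta g(\bar u)+O(\|\tilde x\|).$$
The QP thus has uniformly positive slack on $\mathcal T(r_1)$ for some $r_1\in(0,\bar r]$. By (10), $\theta$ and $\lambda$ are bounded there.

With $d_0=d_3/(2d_2)$, Assumption 1 gives
$$\frac{d}{dt}\sqrt W\le-d_0\sqrt W+C\eta\|\theta\|\qquad\text{whenever }W>0. \tag{12}$$
For small $r_0$ and $\eta$, solutions starting in $\mathcal T(r_0)$ therefore remain in $\mathcal T(r_1)$, exist for all $t\ge0$, and satisfy
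$$\|\tilde x(t)\|\le C(e^{-d_0t}+\eta). \tag{13}$$

Let $M$ bound $\|\lambda\|_1$ on $\mathcal T(r_1)$. Define
$$g_+=\max\{0,\max_i g_i\},\qquad V=\Phi-\Phi(u^*)+Mg_+,\qquad S=Mg_+-\lambda^\top g\ge0.$$
For $\lambda^*\in\Lambda$ and $u\in\mathcal U_c$,
$$\tfrac m2\|\tilde u\|^2\le\mathcal L(u,\lambda^*)-\Phi(u^*)\le V(u)\le C\|\tilde u\|. \tag{14}$$
Equations (8) and (9) give
$$\nabla\Phi^\top\theta\le-\|\theta\|^2+\beta\lambda^\top g+C\|\tilde x\|,\qquad D^+g_+\le\eta(-\beta g_++C\|\tilde x\|).$$
Hence $D^+V\le\eta(-\|\theta\|^2-\beta S+C\|\tilde x\|)$.

Strong convexity also yields
$$\Phi(u^*)\ge\mathcal L(u^*,\lambda)\ge\mathcal L(u,\lambda)-\frac{\|\nabla_u\mathcal L(u,\lambda)\|^2}{2m}.$$
Since $\nabla_u\mathcal L(u,\lambda)=-\theta+O(\|\tilde x\|)$, it follows that $V\le\|\theta\|^2/(2m)+S+C\|\tilde x\|$. We conclude that
$$D^+V\le\eta(-\nu V+C\|\tilde x\|). \tag{15}$$
The same computation with $\tilde x=0$ and $\eta=1$, together with (14), proves (i).

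For (ii), let $X=\limsup_{t\to\infty}\|\tilde x\|$ and $Y=\limsup_{t\to\infty}\|\tilde u\|$. Since $\theta$ is bounded, the first inequality in (11) extends to all of $\mathcal T(r_1)$. Then (12) gives $X\le C\eta(X+Y)$, so $X\le C\eta Y$ for small $\eta$. By (14) and (15), $Y^2\le CX\le C\eta Y$. Hence $X+Y\le C\eta$. Since $h$ is Lipschitz on $\mathcal U_c$, this proves (ii). $\blacksquare$

### (c) Proof of Theorem III.1

On $\mathcal T(\bar r)$, the function $Z=\|\tilde u\|^2+W$ is bounded above and below by positive multiples of $\|\tilde z\|^2$. Apply Lemma IV.2 with $\varepsilon=(\rho-\rho')/2$. Near the equilibrium, Young's inequality gives
$$\begin{aligned}\dot Z&\le-2\eta(\rho-\varepsilon)\|\tilde u\|^2+C\eta\|\tilde x\|(\|\tilde u\|+\|\tilde x\|)-d_3\|\tilde x\|^2\\ &\le-2\eta\rho'\|\tilde u\|^2-(d_3-C\eta)\|\tilde x\|^2.\end{aligned}$$
For small $\eta$, this is at most $-2\eta\rho'Z$. A small sublevel set of $Z$, independent of $\eta$, is thus forward invariant. This proves (5) on a ball of some radius $r_2$ independent of $\eta$.

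Now add Assumption 3. By (13) and (15), solutions from $\mathcal T(r_0)$ satisfy $V(u(t))\le C(e^{-\nu\eta t}+\eta)$. Fix $t_1$ large and then take $\eta_0$ small. By (13) and (14), all these solutions lie in the ball of radius $r_2$ at time $t_1/\eta$, and they are uniformly bounded before that time. For those with $\|\tilde z(0)\|\ge r_2$, estimate (5) follows after enlarging $C$ by a factor of order $e^{\rho't_1}/r_2$. The others are already covered. $\blacksquare$

### (d) Analysis of the construction

Consider (6)–(7) with $0<\eta\le1$, and write $\epsilon=1/\omega$. In this part, all constants, including those in $O(\cdot)$, are independent of $\eta$ and $\omega$. They can be chosen uniformly for $(\mu,L,\beta)$ in a compact subset of $\{0<\mu<L,\ 0<\beta<(L+3\mu)/4\}$. This is because the estimates use only upper bounds on the parameters and positive lower bounds on $\beta$, $k$, $\sin\alpha$, and $\cos\alpha$.

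For $v\ne0$, introduce the coordinates
$$v=r(\cos\vartheta,\sin\vartheta),\qquad s=\frac r\eta,\qquad Re^{i\varphi}=\frac{\chi+v_2}{\eta r},\qquad \zeta=\frac{\omega(v-\hat v)}{\eta r}.$$
Then
$$\frac{y}{r^2}=\frac{R\cos\varphi-\epsilon\zeta_2}{s}. \tag{16}$$
Write $\theta=(\theta_v,\theta_3)$. Let $a_r$, $a_\vartheta$, and $a_2$ be the components of $\theta_v/r$ along $(\cos\vartheta,\sin\vartheta)$, $(-\sin\vartheta,\cos\vartheta)$, and $(0,1)$, respectively. The closed loop satisfies
$$\begin{gathered}\dot s=\eta a_rs,\qquad \dot\vartheta=\eta a_\vartheta,\qquad \dot\zeta=-(\omega+\eta a_r)\zeta+\omega\theta_v/r,\\ \dot R=-(1+\eta a_r)R+a_2\cos\varphi,\qquad \dot\varphi=\omega-\frac{a_2\sin\varphi}{R}.\end{gathered} \tag{17}$$

Put $C_0=2\beta+\mu+4\Delta$ and $R_*=(k/\pi)\sin2\alpha$. Let $\mathcal D$ be the set where $0<s\le1$, $|\vartheta|\le\bar\vartheta$, $R_*/4\le R\le2R_*$, and
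$$\|\zeta\|\le2C_0,\qquad |u_3|\le1,\qquad |u_3-\hat u_3|\le\tfrac12. \tag{18}$$

**Lemma IV.3** (*The QP acts as a relay*). There are $\bar\vartheta\in(0,\min\{\alpha,\pi/4\})$ and $U,c_1,C_1>0$ such that, for large $\omega$, the QP is strictly feasible on $\mathcal D$ and the following hold there.

(i) $\|\theta_v\|\le C_0r$, $\ \theta_3=-\beta\hat u_3+O(\epsilon)$, and $a_r\le-\rho+O(\epsilon)$.

(ii) If $|y|\ge C_1r^2$, then, with $\sigma=\operatorname{sign}y$,
$$\begin{aligned}a_r&=-\rho-k\sin^2\vartheta+O(\epsilon),\\ a_\vartheta&=\tfrac k2(\sigma\sin2\alpha-\sin2\vartheta)+O(\epsilon),\\ a_2&=\tfrac k2\sigma\sin2\alpha+O(|\vartheta|+\epsilon).\end{aligned}$$

(iii) If $|y|\le c_1r^2$, then $a_r\le-\rho-c_1$.

*Proof.* On $\mathcal D$ we have $r\le1$, $\hat v=v+O(\epsilon r)$, and $y=O(1)$. First omit the box constraints. The QP then minimizes
$$\tfrac12\|\theta_v+\mu v\|^2+\tfrac12(\theta_3+\mu u_3+\omega)^2$$
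subject to $p:=\theta_v+\beta v\in K$ and
$$G_\pm:=\hat v^\top Q_{\pm1}\big(\theta_v+\tfrac\beta2\hat v\big)\pm\beta y\le\omega(\theta_3+\beta\hat u_3). \tag{19}$$
It is strictly feasible, as one sees by taking $p$ in the interior of $K$ and $\theta_3$ large.

Write the multipliers of (19) as $\lambda_\pm=\kappa(1\pm\sigma)/2$, with $\kappa\ge0$ and $|\sigma|\le1$. The optimality conditions give
$$\theta_3=\omega(\kappa-1)-\mu u_3,\qquad p=\Pi_K\big((\beta-\mu)v-\kappa Q_\sigma\hat v\big). \tag{20}$$
In particular, $G_\pm=O(1+\kappa)$. If $\kappa=0$, the right side of (19) equals $-\omega^2+O(\omega)$, which is impossible for large $\omega$. So $\kappa>0$, at least one constraint in (19) is active, and
$$\theta_3=-\beta\hat u_3+\epsilon\max\{G_+,G_-\}.$$
Comparison with (20) gives $\omega|\kappa-1|\le C+C\epsilon(1+\kappa)$, and hence $\kappa=1+O(\epsilon)$. The first two claims in (i) follow.

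These claims show that $\theta=O(1)$. For a large constant $U$, the box constraints in the QP thus hold strictly at $\theta$. Restoring them changes neither the solution nor strict feasibility.

Put $N_\sigma=\beta I-H_\sigma$. Equations (19) and (20) now give
$$p=\Pi_K(N_\sigma v)+O(\epsilon r), \tag{21}$$
$$G_+-G_-=2\beta y-\Delta(\sin\alpha)\,rp_2+O\big((|\vartheta|+\epsilon)r^2\big). \tag{22}$$
Lemma IV.1 applies to $\Pi_K(N_\sigma v)$ and completes (i). By complementary slackness, $\sigma=\operatorname{sign}(G_+-G_-)$ whenever $G_+\ne G_-$. Using $\Delta=4k\cos\alpha$, direct multiplication gives
$$\begin{aligned}N_\sigma(1,0)^\top&=k(\cos2\alpha,\sigma\sin2\alpha)^\top&&\text{for }|\sigma|\le1,\\ N_\sigma n_\sigma&=kn_{-\sigma}&&\text{for }\sigma=\pm1.\end{aligned} \tag{23}$$

For (ii), choose $C_1$ so large that (22) forces $\sigma=\operatorname{sign}y$. We have $\alpha<2\alpha<\alpha+\pi/2$. So by (23), for small $\bar\vartheta$, the projection of $N_\sigma v$ onto $K$ lies on the open ray through $n_\sigma$. Since $N_\sigma$ is symmetric,
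$$\Pi_K(N_\sigma v)=(n_\sigma^\top N_\sigma v)\,n_\sigma=kr\cos(\alpha+\sigma\vartheta)\,n_\sigma.$$
The three formulas follow from (21), from $\rho=\beta-k\cos^2\alpha$, and from the identities
$$\begin{aligned}\cos(\alpha+\vartheta)\cos(\alpha-\vartheta)&=\cos^2\alpha-\sin^2\vartheta,\\ 2\cos(\alpha+\sigma\vartheta)\sin(\sigma\alpha-\vartheta)&=\sigma\sin2\alpha-\sin2\vartheta.\end{aligned}$$

For (iii), put $\delta=c_1+\bar\vartheta+\epsilon$ and $\bar p=\Pi_K(N_\sigma(1,0)^\top)$, so that $p/r=\bar p+O(\delta)$. Since $\sigma(G_+-G_-)\ge0$, equation (22) gives $\sigma\bar p_2\le C\delta$. By (23),
$$\bar p_1^2\le\|\bar p\|^2=k\bar p_1\cos2\alpha+k\sigma\bar p_2\sin2\alpha\le k\bar p_1\cos2\alpha+C\delta.$$
Thus $\bar p_1\le k\max\{0,\cos2\alpha\}+C\sqrt\delta$. As $a_r=\bar p_1-\beta+O(\delta)$, we obtain
$$a_r\le-\rho-k\min\{\sin^2\alpha,\cos^2\alpha\}+C\sqrt\delta.$$
Taking $c_1$, $\bar\vartheta$, and $\epsilon$ small proves (iii). $\blacksquare$

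We next integrate over one turn of the oscillator. For a small $s_1>0$, set $\omega=s_1^{-2}$ and $T=2\pi/\omega$. Let $\mathcal K$ be the set defined by (18) and
$$0<s\le s_1,\qquad |\vartheta|\le C_2s_1,\qquad |R-R_*|\le R_*/2.$$

**Lemma IV.4** (*One turn*). There are $C_2,C_3,c_2,\eta_0>0$ such that the following holds for all sufficiently small $s_1$ and all $\eta\in(0,\eta_0]$. Every solution starting in $\mathcal K$ remains in $\mathcal D$ on $[0,T]$, with $\tfrac12<s(t)/s(0)<2$. At time $T$, it satisfies strictly all the inequalities defining $\mathcal K$, except possibly $s\le s_1$. Moreover,
$$-\rho-C_3\big(s(0)+s_1^2\big)\le\frac1{\eta T}\log\frac{s(T)}{s(0)}\le-\rho-c_2s(0)+C_3s_1^2. \tag{24}$$

*Proof.* Within $\mathcal D$, the vector field points strictly inward on each boundary in (18). Indeed, by (17) and Lemma IV.3(i), for large $\omega$:

- at $\|\zeta\|=2C_0$, we have $\frac d{dt}\|\zeta\|\le-\omega C_0+2C_0^2<0$;
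- at $|u_3|=1$, we have $\frac d{dt}|u_3|\le\eta(-\beta/2+O(\epsilon))<0$;
- at $|u_3-\hat u_3|=1/2$, we have $\frac d{dt}|u_3-\hat u_3|\le-\omega/2+O(1)<0$.

While the solution is in $\mathcal D$ and $t\le T$, each of $\log s$, $\vartheta$, $R$, and $\varphi-\omega t$ changes by $O(\epsilon)$. For small $s_1$, the solution therefore exists and stays in $\mathcal D$ on $[0,T]$. It satisfies the bound on $s(t)/s(0)$, and it satisfies (18) strictly at time $T$.

Put $\Gamma(t)=\cos(\varphi(0)+\omega t)$. By (16),
$$\frac y{r^2}=\frac{R(0)\Gamma(t)+O(\epsilon)}{s(t)}.$$
For $0\le\tau\le1$, the fraction of $[0,T]$ on which $|\Gamma|\le\tau$ lies between $2\tau/\pi$ and $\tau$. This has two consequences:

- outside a fraction $O(s(0)+\epsilon)$ of the interval, Lemma IV.3(ii) applies with $\sigma=\operatorname{sign}\Gamma$;
- on a fraction at least $c's(0)-O(\epsilon)$, for a constant $c'>0$, Lemma IV.3(iii) applies.

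The means of $\operatorname{sign}\Gamma$ and $|\Gamma|$ over $[0,T]$ are $0$ and $2/\pi$. Also, $|a_r|,|a_\vartheta|,|a_2|\le C_0$ throughout. Integrating (17) gives
$$\begin{aligned}\vartheta(T)&=\vartheta(0)-\eta T\big(\tfrac k2\sin2\vartheta(0)+O(s_1)\big),\\ R(T)-R_*&=(1-T)(R(0)-R_*)+T\,O\big(\eta+(1+C_2)s_1\big),\end{aligned}$$
with implied constants independent of $C_2$.

Write $\frac k2\sin2\vartheta(0)=k'\vartheta(0)$, with $k'\in[k/2,k]$. Since $\eta Tk\le1$ for small $s_1$,
$$|\vartheta(T)|\le C_2s_1-\eta Ts_1(kC_2/2-C).$$
Fix $C_2>2C/k$, so that $|\vartheta(T)|<C_2s_1$. Then take $\eta_0\le1$ and $s_1$ so small that the error term in the equation for $R$ is less than $TR_*/2$ in absolute value. This gives $|R(T)-R_*|<R_*/2$.

Finally, the middle term of (24) is the mean of $a_r$ over $[0,T]$. The lower bound follows from Lemma IV.3(ii), the first consequence above, and $\sin^2\vartheta=O(s_1^2)$. The upper bound follows from parts (i) and (iii) and the second consequence, with $c_2=c_1c'$. $\blacksquare$

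### (e) Proof of Theorem III.3

*Small gains.* Put $L_0=(\sqrt\mu+2\sqrt\beta)^2$, which is less than $L$ because $\beta<\beta^*$. We use the construction with some $L'\in[L_0,L]$ in place of $L$. All these values satisfy $\beta<(L'+3\mu)/4$, so the constants in Lemma IV.4 can be chosen uniformly in $L'$.

The corresponding $\rho$ is continuous in $L'$, vanishes at $L_0$, and is negative at $L$. For small $s_1$, we can therefore choose $L'$ so that
$$\rho=-c_2s_1/4.$$
Let $s_0=s_1\min\{1/4,\ c_2/(16C_3)\}$, and require $C_3s_1\le c_2/16$. None of these choices depends on $\eta$. For $\eta\le\eta_0$ and solutions starting in $\mathcal K$, inequality (24) gives
$$\begin{aligned}s(T)&<s(0)&&\text{if }s(0)\ge s_1/2,\\ s(T)&\ge s(0)\,e^{\eta Tc_2s_1/16}&&\text{if }s(0)\le2s_0.\end{aligned}$$

Recall that $s$ changes by a factor less than two during a turn. It follows that every solution starting in $\mathcal K$ lies in $\mathcal K$ at all multiples of $T$. At some such time it enters the compact set
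$$\mathcal K_0=\mathcal K\cap\{s\ge s_0\}.$$
Moreover, every solution starting in $\mathcal K_0$ lies in the interior of $\mathcal K_0$ at time $T$. Hence every solution starting in $\mathcal K$ exists for all $t\ge0$ and satisfies
$$\liminf_{t\to\infty}\|u(t)\|\ge\eta s_0/2.$$

Points of $\mathcal K$ have $u\in\mathcal U_c$, since $|\vartheta|<\alpha$. Those with $u_3=\hat u_3=0$ are at distance $O(\eta s)$ from the origin, and $s$ can be arbitrarily small. This proves (ii), and also (i) for $\eta\le\eta_0$.

*Remaining gains.* An ordinary high-gain instability covers $\eta>\eta_0$. Append an independent input $u_4$, with $|u_4|\le U$, and the stable channel
$$\dot x_a=u_4-x_a,\qquad \dot x_b=x_a-x_b,\qquad y_4=(1+B)x_b-Bx_a.$$
Add $\frac\mu2u_4^2$ to $\phi$ and set $\psi=\frac{L-\mu}2y_4^2$. At steady state $y_4=u_4$, so the new diagonal entry of the Lagrangian Hessian is $L$, and Assumptions 1–3 still hold. The QP separates. Starting the new channel at zero thus leaves the preceding argument unchanged.

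The new input obeys $\dot u_4=\eta\theta_4$, where $\theta_4$ is the projection of $-\mu u_4-(L-\mu)y_4$ onto the interval $[-\beta(U+u_4),\ \beta(U-u_4)]$. The channel is therefore globally Lipschitz on $\mathbb R^3$ and linear near zero. Every positive root $\varsigma$ of
$$\varsigma+\eta\mu+\eta(L-\mu)\frac{1-B\varsigma}{(1+\varsigma)^2}=0$$
is an eigenvalue of its linearization. Choose $B$ so that $(L-\mu)(B-1)/4>\mu+1/\eta_0$. For every $\eta\ge\eta_0$, the left side is negative at $\varsigma=1$ and positive for large $\varsigma$. The origin is thus unstable.

A solution of this channel that converges to zero must lie, at some integer time, in the stable subspace of the linearization. That subspace is proper, and the flow maps are bi-Lipschitz. The initial conditions of such solutions therefore form a null set. This completes (i). $\blacksquare$

### (f) Proof of Proposition III.4

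If $\beta\ge(L+3\mu)/4$, then $\rho=\mu$. Take $\dot x=u-x$, $\phi=\mu u^2/2$, $\psi=0$, and $\mathcal U_c=[-1,1]$, with no state constraint. Near zero, $\dot u=-\eta\mu u$, which proves the claim.

Otherwise, use (6)–(7) with $s_1$ so small that $C_3s_1^2<\rho$ and $C_3(s_1+s_1^2)<\rho'-\rho$. By Lemma IV.4 and the upper bound in (24), solutions starting in $\mathcal K$ return to $\mathcal K$ after every turn. By the lower bound, $e^{\eta\rho'jT}r(jT)\to\infty$ as $j\to\infty$. As shown in (e), $\mathcal K$ contains admissible points arbitrarily near the origin. $\blacksquare$

### (g) Proof of Corollary III.5

After the perturbation, $\ell_+$ is the only constraint active at $u=0$. Its gradient with respect to $u$ is nonzero, and the KKT conditions hold with multiplier one. This proves the claims about the optimizer.

Fix $\eta\le\eta_0$ and start the fourth channel at zero. By strict feasibility, the perturbed vector field converges to the original one as $\varepsilon\to0$, locally uniformly near $\mathcal D$. We claim that, for small $\varepsilon$, every perturbed solution starting in $\mathcal K_0$ lies in $\mathcal K_0$ at time $T$.

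Suppose otherwise, and take failing solutions with $\varepsilon_j\to0$. On $[0,T]$, the original solutions from $\mathcal K_0$ stay in a compact subset of $\mathcal D$. Stop the failing solutions if they reach the boundary of a small compact neighborhood of that subset. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to an original solution starting in $\mathcal K_0$. This limit stays away from that boundary and ends in the interior of $\mathcal K_0$. The same then holds for large $j$, a contradiction.

Iterating the claim gives $\|u(jT)\|\ge\eta s_0$ for all integers $j\ge0$. A point of $\mathcal K_0$ with $u_3=\hat u_3=0$ is within distance $C\eta$ of the origin, which finishes the proof. $\blacksquare$

## V. A Representative Example

We illustrate the results with a direct calculation. For $\mu=1$ and $L=17$, the threshold is $\beta^*\approx2.44$, and (4) gives the following values.

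| $\beta$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $\rho$ | $-1$ | $-2/7$ | $1/3$ | $4/5$ | $1$ |

At $\beta=1$, the construction has $k=8$, $\alpha=\pi/3$, and
$$H_{\pm1}=\begin{bmatrix}5&\mp4\sqrt3\\ \mp4\sqrt3&13\end{bmatrix}.$$
At $v=(r,0)$, the two directions in Lemma IV.3(ii) are, up to $O(r/\omega)$,
$$\theta_v^\pm=r(1,\pm2\sqrt3).$$
Each is a descent direction for the Lagrangian of the constraint being enforced, because $(\theta_v^\pm)^\top H_{\pm1}v=-19r^2$. Their average, however, is $v$ itself. The plant transient makes the controller alternate between them, so on average the input moves away from the optimizer. Lowering $\eta$ slows this drift and shrinks the region in which it occurs, but does not change its sign.

## VI. Conclusions

Under MFCQ and Lagrangian Hessian bounds $0<\mu<L$, the remaining regularity assumptions of [1] can be removed when $\beta>(\sqrt L-\sqrt\mu)^2/4$, and (4) is then the best low-gain rate that can be guaranteed. Below this threshold, even a stable linear plant with a strongly convex, strictly feasible problem may admit no stabilizing gain. Stability exactly at the threshold, and explicit gain bounds above it, remain open.
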